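\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\one}{\mathbf{1}}

\title{Preconditioning Gibbs Sampling:\\ The Limits of $\ell_0$-Isoperimetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laddha and Vempala analyzed Gibbs sampling, or Coordinate Hit-and-Run (CHAR), through the $\ell_0$-isoperimetric coefficient of a convex body. This coefficient measures how much volume must be removed to disconnect the body under axis-parallel moves. We ask how large it can be made by an affine change of coordinates. In every large dimension $n$, we exhibit a convex body whose coefficient is $O((\log n)/n)$ in all of its affine images. Conversely, using the recent proof of the KLS conjecture, we show that every isotropic body has coefficient $\Omega(1/n)$ and CHAR conductance $\Omega(1/n^2)$. An explicit isotropic body attains both orders. For moves that change up to $k\le cn^{2/3}/\log n$ coordinates, the worst-case coefficient in the best position is $k^{3/2}/n$, up to logarithmic factors.
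\end{abstract}

\section{Introduction}

Algorithms for sampling a convex body usually begin by applying an affine map that makes the body round. For the Gibbs sampler this map has a second role, because it also decides which $n$ directions the walk may use. The choice can matter a great deal. A parallelepiped may be very hard to traverse in one basis, and in another its coordinates are independent. It is therefore natural to ask what the best choice of coordinates can achieve for an arbitrary body.

Polynomial mixing bounds for the Gibbs sampler on convex bodies were first obtained by Laddha and Vempala \cite{LV} and by Narayanan and Srivastava \cite{NS}. They were extended to cold starts in \cite{NRS}. The analysis in \cite{LV} rests on an isoperimetric inequality for sets that cannot be joined by changing one coordinate. This paper determines how far that inequality can be improved: up to constants in isotropic position, and up to one logarithm when any affine map is allowed.

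\paragraph{Coordinate Hit-and-Run.} From a point $x$ of a convex body $K\subset\R^n$, CHAR draws $i\in[n]$ uniformly and moves to a uniform point of the chord $K\cap(x+\R e_i)$. Write $\norm{x-y}_0$ for the number of coordinates in which $x$ and $y$ differ.

\begin{definition}[$k$-separated]
Let $1\le k<n$. Two measurable sets $S_1,S_2$ are \emph{$k$-separated} if $\norm{x-y}_0>k$ for all $x\in S_1$ and $y\in S_2$. With $S_3=K\setminus(S_1\cup S_2)$, put
\[
\psi_k(K)=\inf\frac{\vol(S_3)}{\min\{\vol(S_1),\vol(S_2)\}},
\]
where the infimum is over $k$-separated subsets of $K$ of positive volume.
\end{definition}

The $1$-separated sets are the \emph{axis-disjoint} sets of \cite{LV}, and $\psi_1$ is the $\ell_0$-isoperimetric coefficient. The best guarantee that preconditioning can offer is
\[
\Psi_k(n)=\inf_K\ \sup_T\ \psi_k(TK),
\]
where $K$ ranges over convex bodies in $\R^n$ and $T$ over invertible affine maps. Our main result is the following.

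\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all sufficiently large $n$,
\[
\frac{c}{n}\le\Psi_1(n)\le\frac{C\log n}{n},
\]
and for all $1\le k\le cn^{2/3}/\log n$,
\[
\frac{c\,k^{3/2}}{n\sqrt{\log n}}\le\Psi_k(n)\le\frac{C\,(k\log n)^{3/2}}{n}.
\]
In each dimension a single symmetric body gives all the upper bounds, with sets $S_1,S_2$ that each occupy at least a quarter of its volume.
\end{theorem}

The earlier upper bound valid in every position is due to Fernandez \cite{F23}. He proved that $\psi_1=O(n^{-1/2})$ for every body and that axis-aligned cubes attain this order. Theorem~\ref{thm:main} shows that some bodies stay a factor $\sqrt n/\log n$ below the cube in every basis. It also exhibits a difference from the Euclidean inequality, where the guaranteed volume of $S_3$ is linear in the distance between the sets. Here the optimal guarantee grows like the $3/2$ power of the distance.

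The lower bounds on $\Psi_k(n)$ come from the next inequality. It applies to sets of every size and has no additive error term.

\begin{theorem}\label{thm:iso}
Let $K$ be a convex body in $\R^n$, $n\ge2$.
\begin{enumerate}
\item[(a)] If $K$ contains a unit ball and its covariance matrix is at most $\sigma^2I$, with $\sigma\ge1$, then $\psi_1(K)\ge c/(n\sigma)$. In particular, $\psi_1(K)\ge c/n$ for isotropic $K$.
\item[(b)] If $K$ is isotropic and $U$ is a uniformly random orthogonal matrix, then with probability at least $1-1/n$,
\[
\log\bigl(1+\psi_k(UK)\bigr)\ge\frac{c\,k^{3/2}}{n\sqrt{\log n}}\qquad\text{for all }1\le k<n.
\]
\end{enumerate}
\end{theorem}

For isotropic bodies, the inequality of \cite{LV} has order $n^{-4}$ on sets of constant measure. The best previous bound that we know is $\psi_1=\Omega(n^{-5/2})$, proved by Fernandez \cite[Remark 1.2]{F26} using mass transport. The same paper gives upper bounds for elongated cylinders and cones, in terms of the ratio of their inner and outer radii.

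Part (a) implies that CHAR has conductance $\Omega(n^{-2})$ in isotropic position (Theorem~\ref{thm:cond}). In Theorem~\ref{thm:wedge} we construct an isotropic body for which both $1/n$ and $1/n^2$ are the true orders. The spectral gap estimate of Kook and Vempala \cite{KV} gives conductance $\Omega(n^{-3})$ in this setting. We do not improve their bound on the mixing time.

The example in Theorem~\ref{thm:main} is a body found by Ball \cite{Ball}, all of whose hyperplane shadows are large. We show that, in any basis, large shadows force every sparse move from a typical point to be short. We then cut the body by a slab whose normal is nearly orthogonal to all sparse vectors.

To prove Theorem~\ref{thm:iso}, we test the sets against the divergence of a vector field, one coordinate at a time. This use of the divergence comes from the $L^2$ analysis in \cite{KV}. To control the volume of $S_3$ we need a bounded field, which we obtain from a diffusion semigroup in the spirit of Ledoux \cite{Ledoux}. Sets close to the boundary are moved inward by dilation, as in \cite{F26,KV}. The power $3/2$ comes from spending the $k$ coordinate changes in two ways. Half of them pay for projecting out $k/2$ coordinates, which raises the inradius to about $\sqrt{k/\log n}$. Each of the remaining changes then gains this factor.

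\subsection{Preliminaries.}
Throughout, $n\ge2$, and $c,C$ denote positive absolute constants that may change between occurrences.
\begin{itemize}
\item \textbf{Convex bodies}: $B^d$ is the Euclidean unit ball of $\R^d$, and $\pi_K$ is the uniform distribution on $K$. The covariance of $K$ is that of $\pi_K$. The body is \emph{isotropic} if $\pi_K$ has mean $0$ and covariance $I$. In that case $B^n\subseteq K\subseteq(n+1)B^n$ \cite[Theorem 4.1]{KLS}. If $0$ is interior to $K$, its gauge is $\norm{x}_K=\inf\{t>0:x\in tK\}$. Translations and dilations do not change $\psi_k$.
\item \textbf{Conductance}: For a Markov chain with transition laws $P_x$ and stationary law $\pi_K$, the conductance is the infimum of $\pi_K(S)^{-1}\int_SP_x(K\setminus S)\,d\pi_K(x)$ over sets with $0<\pi_K(S)\le1/2$.
\item \textbf{Log-concavity}: Marginals and convolutions of log-concave functions are log-concave. A log-concave density on $\R$ with variance $1$ is bounded by $1$ \cite[Lemma 5.5]{LoV}.
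\item \textbf{Diffusions}: Let $q=e^{-W}$ be a probability density on $\R^d$ with $W$ smooth and convex. Let $L=\Delta-\nabla W\cdot\nabla$, viewed as a self-adjoint operator on $L^2(q)$, and let $H_t=e^{tL}$. For bounded Borel $g$ and for $u$ in the domain of $L$,
\begin{equation}\label{eq:diffusion}
\norm{\nabla H_tg}\le\frac{\sup|g|}{\sqrt{2t}},\qquad
\int\norm{\nabla^2u}_F^2\,q\le\int(Lu)^2\,q.
\end{equation}
These follow from the reverse local Poincar\'e inequality and the integrated Bochner formula \cite[Chapters 3 and 4]{BGL}. We write $W^{1,1}$ for the space of integrable functions with integrable weak gradient.
\end{itemize}

We use three further results, in which $G$ is a standard Gaussian vector in $\R^n$. The first is the recently proved conjecture of Kannan, Lov\'asz and Simonovits (KLS). We cite the proof of Bizeul, Klartag and Lehec, which uses a criterion of Song and Zhang.

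\begin{theorem}[{\cite[Theorem 1.1]{BKL}}]\label{thm:kls}
A log-concave density $q$ with covariance at most $\sigma^2I$ satisfies $\Var_q(h)\le C\sigma^2\int\norm{\nabla h}^2q$ for all locally Lipschitz $h\in L^2(q)$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.5]{BK}}, combined with Theorem~\ref{thm:kls}]\label{thm:M}
Every isotropic convex body $K\subset\R^n$ satisfies $\E\norm{G}_K\le C\sqrt{\log n}$.
\end{theorem}

\begin{theorem}[Low $M^*$-estimate, dual form \cite{PT,Gordon}]\label{thm:lowM}
Let $Q\subset\R^n$ be an origin-symmetric convex body, and let $E$ be a uniformly random subspace of codimension $j$, $1\le j<n$. With probability at least $1-Ce^{-cj}$, the orthogonal projection of $Q$ onto $E$ contains the centered ball of radius $c\sqrt j/\E\norm{G}_Q$ in $E$.
\end{theorem}

Using Klartag's earlier bound \cite{Klartag} in place of Theorem~\ref{thm:kls} would cost only powers of $\log n$. The examples in Section~\ref{sec:lower} use none of these three results.

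\section{The isoperimetric inequality}

We describe a pair of separated sets by a function that climbs from one to the other in unit steps.

\begin{definition}[Staircase]
A \emph{staircase of height $m\ge2$} is a Borel function $f:\R^d\to\{0,1,\dots,m\}$ with $|f(x)-f(y)|\le\norm{x-y}_0$ for all $x,y$. Its \emph{middle} is the set $M=\{0<f<m\}$.
\end{definition}

\begin{lemma}\label{lem:line}
Let $f$ be a staircase with middle $M$. For all $w\in W^{1,1}(\R^d)$ and $i\in[d]$,
\[
\left|\int f\,\partial_iw\right|\le\int_M|\partial_iw|.
\]
\end{lemma}
\begin{proof}
On a line parallel to $e_i$, any two values of $f$ differ by at most $1$. Since $m\ge2$, the values $0$ and $m$ cannot both occur. Let $b$ be whichever of them occurs, or any value of $f$ on the line if neither does. Then $|f-b|\le\one_M$ on the line. On almost every such line $\partial_iw$ has integral zero, so replacing $f$ by $f-b$ does not change the line integral of $f\,\partial_iw$. This proves the inequality on almost every line, and Fubini's theorem finishes the proof.
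\end{proof}

We first treat densities that have an integrable gradient.

\begin{lemma}\label{lem:smooth}
Let $q\in W^{1,1}(\R^d)$ be a log-concave probability density with covariance at most $4I$. Let $f$ be a staircase of height $m$ with middle $M$, and put $v=\Var_q(f/m)$. Then
\[
mv\le C\left(\Bigl(d\,v\int_Mq\Bigr)^{1/2}+\int_M\norm{\nabla q}\right).
\]
\end{lemma}
\begin{proof}
Convolutions of $q$ with Gaussians of vanishing variance converge to $q$ in $W^{1,1}$, and both sides of the inequality converge with them. So we may assume that $q=e^{-W}$ with $W$ smooth and convex, and that the covariance is at most $5I$.

Put $g=f/m$ and $u=\int_0^1H_tg\,dt$. Then $u$ is in the domain of $L$, and $-Lu=g-H_1g$. By Theorem~\ref{thm:kls}, the spectral gap of $-L$ is at least an absolute constant. The spectral theorem therefore gives
\begin{equation}\label{eq:spectral}
-\int g\,(Lu)\,q\ge cv,\qquad\int(Lu)^2q\le v.
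\end{equation}
By \eqref{eq:diffusion}, we have $\norm{\nabla u}\le\sqrt2$ and $\int\norm{\nabla^2u}_F^2\,q\le v$.

The functions $w_i=q\,\partial_iu$ thus belong to $W^{1,1}$. They satisfy
\[
\sum_i\partial_iw_i=q\,Lu,\qquad
\sum_i|\partial_iw_i|\le\sqrt d\,\norm{\nabla^2u}_F\,q+\sqrt2\,\norm{\nabla q}.
\]
From \eqref{eq:spectral} and Lemma~\ref{lem:line},
\[
cmv\le-\sum_i\int f\,\partial_iw_i\le\sqrt d\int_M\norm{\nabla^2u}_F\,q+\sqrt2\int_M\norm{\nabla q}.
\]
Apply the Cauchy--Schwarz inequality to the first term on the right.
\end{proof}

The next two lemmas share the following hypothesis.
\begin{quote}
\textbf{(H)} The convex body $K\subset\R^n$ has $0$ in its interior and covariance at most $I$. The map $\Pi:\R^n\to\R^d$ keeps the first $d$ coordinates, where $1\le d\le n$, and $rB^d\subseteq\Pi K$ for some $0<r\le\sqrt n$.
\end{quote}
Let $\nu$ be the image of $\pi_K$ under $\Pi$, and let $p$ be its density.

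\begin{lemma}[Isoperimetry of a projection]\label{lem:proj}
Assume (H). Every staircase $f$ on $\R^d$ of height $m=\lceil r\rceil+1$, with middle $M$, satisfies
\[
\nu(M)\ge c\cdot\frac{mr}{n}\cdot\min\{\nu(f=0),\nu(f=m)\}.
\]
\end{lemma}
\begin{proof}
Write $\beta=\nu(M)$, and let $a$ be the minimum on the right. Note that $mr\le(r+2)r\le3n$. We may assume that $a>0$ and
\begin{equation}\label{eq:small}
\beta\le\frac{mr}{72n}\,a\le\frac a{24},
\end{equation}
since otherwise there is nothing to prove.

\textbf{Step 1: a cutoff.} Define
\[
\chi(x)=\min\{1,\;n(1-\norm{x}_K)_+\},\qquad
\tilde p(y)=\frac1{\vol(K)}\int_{\R^{n-d}}\chi(y,y')\,dy'.
\]
When $d=n$ there is no integration. Both functions are log-concave, Lipschitz and compactly supported. Moreover $\tilde p\le p$, and $Z=\int\tilde p$ satisfies $1\ge Z\ge(1-1/n)^n\ge1/4$. We claim that
\begin{equation}\label{eq:grad}
\norm{\nabla\tilde p}\le\frac nr\,p\qquad\text{almost everywhere.}
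\end{equation}
Given a unit vector $e\in\R^d$, choose $z\in K$ with $\Pi z=re$. For $t>0$ we have $\norm{x+tz}_K\le\norm{x}_K+t$. Hence $\langle z,\nabla\chi\rangle\ge-n\one_K$ almost everywhere. Integrate this over the last $n-d$ coordinates. The derivatives in those coordinates integrate to zero, which leaves $r\langle e,\nabla\tilde p\rangle\ge-np$. Taking a countable dense set of vectors $e$ proves \eqref{eq:grad}.

\textbf{Step 2: the cutoff retains mass on both sides.} Let $A=\{1-1/n<\norm{x}_K<1\}$. By homogeneity of the gauge, $\langle x,\nabla\chi\rangle=-n\norm{x}_K\one_A$ almost everywhere. Since $\norm{x}_K\ge1/2$ on $A$,
\[
3\chi-\frac2n\sum_{i=1}^n\partial_i(x_i\chi)=\chi+2\norm{x}_K\one_A\ge\one_K
\]
almost everywhere. Integrating over the last $n-d$ coordinates gives
\begin{equation}\label{eq:hardy}
p\le3\tilde p-\frac2n\sum_{i=1}^d\partial_i(y_i\tilde p).
\end{equation}
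The body $K$ is the image of an isotropic body under an affine map of Lipschitz constant at most $1$. Its diameter is therefore at most $2(n+1)\le3n$. As $0\in K$, \eqref{eq:grad} yields
\[
\frac1n\sum_{i=1}^d|\partial_i(y_i\tilde p)|\le\tilde p+\frac{\norm{y}\norm{\nabla\tilde p}}n\le\Bigl(1+\frac{3n}r\Bigr)p\le\frac{4n}r\,p.
\]
Multiply \eqref{eq:hardy} by $g=f/m$ and integrate. By Lemma~\ref{lem:line} and \eqref{eq:small},
\[
a\le\int gp\le3\int g\tilde p+\frac{8n}{mr}\,\beta\le3\int g\tilde p+\frac a2.
\]
Thus $\int g\tilde p\ge a/6$. The staircase $m-f$ has the same middle, so also $\int(1-g)\tilde p\ge a/6$.

\textbf{Step 3: applying Lemma~\ref{lem:smooth}.} The probability density $q=\tilde p/Z$ satisfies $\tilde p\le q\le4p$, so its covariance is at most $4I$. The numbers $\E_qg$ and $\E_q(1-g)$ sum to $1$, and each is at least $a/6$. Since $g(1-g)\le\frac14\one_M$,
\[
v:=\Var_q(g)=\E_qg\cdot\E_q(1-g)-\E_q[g(1-g)]\ge\frac a{12}-\beta\ge\frac a{24}.
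\]
Lemma~\ref{lem:smooth} and \eqref{eq:grad} give $mv\le C(\sqrt{nv\beta}+n\beta/r)$. It follows that $\beta\ge cv\min\{m^2,mr\}/n$. Since $m\ge r$ and $v\ge a/24$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:iterate}
Assume (H), and put $j=n-d$. If $k<n$ and $k-j\ge\lceil r\rceil$, then
\[
\log\bigl(1+\psi_k(K)\bigr)\ge\frac{c\,(k-j)\,r}{n}.
\]
\end{lemma}
\begin{proof}
Let $S_1,S_2\subseteq K$ be $k$-separated sets of positive volume, and write $a_i=\pi_K(S_i)$ for $i=1,2,3$. By inner regularity we may take $S_1$ and $S_2$ to be compact. For $y\in\R^d$, let
\[
D(y)=\min_{x\in S_1}\norm{y-\Pi x}_0.
\]
Each sublevel set of $D$ is a finite union of sums of a compact set and a subspace, so $D$ is Borel. Also $D=0$ on $\Pi S_1$ and $D>k-j$ on $\Pi S_2$.

Put $s=\lceil r\rceil$, $m=s+1$ and $N=\lfloor(k-j)/s\rfloor\ge(k-j)/(2s)$. The numbers $F_l=\nu(D\le ls)$ satisfy
\[
a_1\le F_0\le\dots\le F_N\le1-a_2.
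\]
For $0\le l<N$, Lemma~\ref{lem:proj} applied to the staircase $\min\{m,(D-ls)_+\}$ gives
\[
F_{l+1}-F_l\ge\eta\min\{F_l,1-F_{l+1}\},\qquad\eta=\frac{cmr}n.
\]
Since $mr\le3n$, we may decrease $c$ so that $\eta\le1$. Either $F_{l+1}\ge(1+\eta)F_l$ or $1-F_l\ge(1+\eta)(1-F_{l+1})$. In both cases the ratio $F_l/(1-F_l)$ grows by a factor of at least $1+\eta$. Hence
\[
(1+\eta)^N\le\frac{(1-a_1)(1-a_2)}{a_1a_2}=\Bigl(1+\frac{a_3}{a_1}\Bigr)\Bigl(1+\frac{a_3}{a_2}\Bigr)\le\Bigl(1+\frac{a_3}{\min\{a_1,a_2\}}\Bigr)^2.
\]
Taking logarithms, we get $\log(1+\psi_k(K))\ge N\eta/4\ge c(k-j)r/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
For (a), translate $K$ so that the unit ball it contains is centered at $0$. Then $K/\sigma$ satisfies (H) with $d=n$ and $r=1/\sigma\le1$. Apply Lemma~\ref{lem:iterate} with $k=1$.

For (b), let $Q=K\cap(-K)$. By Theorem~\ref{thm:M}, $\E\norm{G}_Q\le2\,\E\norm{G}_K\le C\sqrt{\log n}$. For each $j$, the subspace $U^{-1}(\R^{n-j}\times\{0\})$ is uniformly random of codimension $j$. Apply Theorem~\ref{thm:lowM} for every $j$ with $C_0\log n\le j<n$. If the constant $C_0$ is large enough, the failure probabilities sum to at most $1/n$. Outside this event, for all these $j$, the body $UK$ satisfies (H) with
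\[
d=n-j,\qquad r=c\sqrt{j/\log n}.
\]
We take $c$ small enough that $r\le\sqrt j$.

If $j=\lfloor k/2\rfloor$ is at least $C_0\log n$, then $\lceil r\rceil\le j\le k-j$, and Lemma~\ref{lem:iterate} gives the claim. Otherwise $k\le C\log n$. In that case we apply the lemma with $d=n$ and $r=1$, and use $k/n\ge ck^{3/2}/(n\sqrt{\log n})$.
\end{proof}

\section{Conductance}

To pass from isoperimetry to conductance we use the one-step argument of Laddha and Vempala. Here $P_x$ is the transition law of CHAR. We discard the boundary of $K$, so that all chords have positive length.

\begin{lemma}[{\cite[Lemma 4]{LV}}]\label{lem:LV}
For measurable $S\subseteq K$, the sets
\[
S_1=\Bigl\{x\in S:P_x(K\setminus S)<\frac1{2n}\Bigr\},\qquad
S_2=\Bigl\{x\in K\setminus S:P_x(S)<\frac1{2n}\Bigr\}
\]
are $1$-separated.
\end{lemma}

\begin{theorem}\label{thm:cond}
If a convex body $K\subset\R^n$ contains a unit ball and has covariance at most $\sigma^2I$, with $\sigma\ge1$, then CHAR on $K$ has conductance at least $c/(n^2\sigma)$.
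\end{theorem}
\begin{proof}
Let $0<\pi_K(S)\le1/2$. Take $S_1,S_2$ from Lemma~\ref{lem:LV}, and let $S_3$ be the rest of $K$. By reversibility,
\[
2\int_SP_x(K\setminus S)\,d\pi_K=\int_SP_x(K\setminus S)\,d\pi_K+\int_{K\setminus S}P_x(S)\,d\pi_K\ge\frac{\pi_K(S_3)}{2n}.
\]
If $\pi_K(S_3)<\pi_K(S)/2$, then $S_1$ and $S_2$ both have measure at least $\pi_K(S)/2$. So in every case $\pi_K(S_3)\ge\min\{1,\psi_1(K)\}\,\pi_K(S)/2$. The conductance is therefore at least $\min\{1,\psi_1(K)\}/(8n)$, and Theorem~\ref{thm:iso}(a) applies.
\end{proof}

\begin{remark}
Conversely, consider any Markov chain with stationary law $\pi_K$ that changes at most $k$ coordinates per step. Its conductance is at most $\psi_k(K)$. Indeed, all flow out of the smaller of two $k$-separated sets enters $S_3$, and by stationarity this flow is at most $\pi_K(S_3)$. The examples below therefore constrain all such chains, reversible or not.
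\end{remark}

\section{Lower bound}\label{sec:lower}

We give two examples. The first has a small balanced separator in every basis. The second is isotropic and matches Theorems~\ref{thm:iso}(a) and~\ref{thm:cond} up to constants.

\begin{theorem}\label{thm:ball}
For every sufficiently large $n$ there is a symmetric convex body $Q\subset\R^n$ such that, for every invertible affine map $T$,
\[
\psi_1(TQ)\le\frac{C\log n}n,\qquad
\psi_k(TQ)\le\frac{C(k\log n)^{3/2}}n\quad\text{for }1\le k\le\frac{cn^{2/3}}{\log n}.
\]
These bounds are witnessed by pairs of sets of measure at least $1/4$ each.
\end{theorem}

Ball \cite{Ball} proved that, for an absolute constant $c_0>0$ and every $n$, there is an origin-symmetric convex body $Q\subset\R^n$ of volume $1$ whose orthogonal projection onto every hyperplane has $(n-1)$-volume at least $c_0\sqrt n$. We use this body.

We may assume that $T$ is linear. Let $b_i$ be the unit vector in the direction of $T^{-1}e_i$, and put
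\[
E_J=\mathrm{span}\{b_i:i\in J\},\qquad\Sigma_k=\bigcup_{|J|=k}E_J.
\]
Then $\norm{Tx-Tx'}_0\le k$ if and only if $x-x'\in\Sigma_k$. We first show that, from most points of $Q$, every move in $\Sigma_k$ is short.

\begin{lemma}\label{lem:short}
Let $\rho=C_1k\log n/\sqrt n$, where $C_1$ is a large absolute constant. The set
\[
X=\{x\in Q:\ x+z\in Q\text{ for some }z\in\Sigma_k\text{ with }\norm z\ge\rho\}
\]
is compact and symmetric, and $\vol(X)\le1/n$.
\end{lemma}
\begin{proof}
Compactness and symmetry are immediate. The function $g(z)=\vol(Q\cap(Q-z))$ is log-concave, and $g(0)=1$. For a unit vector $\theta$ and $y\in\theta^\perp$, let $\ell(y)$ be the length of $Q\cap(y+\R\theta)$. Then
\[
g(t\theta)=\int_{\theta^\perp}(\ell(y)-t)_+\,dy\qquad(t\ge0).
\]
The right derivative at $t=0$ is minus the volume of the projection of $Q$ onto $\theta^\perp$. Concavity of $\log g$ now gives
\begin{equation}\label{eq:overlap}
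g(z)\le\exp(-c_0\sqrt n\norm z)\qquad\text{for all }z\in\R^n.
\end{equation}

For each $J$ of size $k$, choose a maximal subset $N_J$ of $\{z\in E_J\cap2Q:\norm z\ge\rho\}$ with pairwise distances at least $1/n$ in the norm $\norm\cdot_Q$. Comparing volumes in $E_J$ shows that $|N_J|\le(4n+1)^k$.

Let $x\in X$, with witness $z\in E_J$. Then $z\in2Q$, so some $z'\in N_J$ has $\norm{z-z'}_Q\le1/n$. Both $x$ and $x+z'$ lie in $\lambda Q$, where $\lambda=1+1/n$. For a fixed $z'$, the points $x$ with this property have volume
\[
\lambda^ng(z'/\lambda)\le e\cdot\exp(-c_0\sqrt n\rho/2)
\]
by \eqref{eq:overlap}. Summing over $J$ and $z'$,
\[
\vol(X)\le e\,n^k(4n+1)^k\,n^{-c_0C_1k/2}\le\frac1n
\]
when $C_1$ is large enough.
\end{proof}

Next we choose the direction of the cut. No assumption is made on how well conditioned the basis is.

\begin{lemma}\label{lem:direction}
There is $u\in\R^n$ such that $\langle u,\cdot\rangle$ has variance $1$ under $\pi_Q$ and $|\langle u,z\rangle|\le\kappa\norm z$ for all $z\in\Sigma_k$. Here $\kappa=C/\sqrt n$ if $k=1$, and $\kappa=C\sqrt{k\log n/n}$ in general.
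\end{lemma}
\begin{proof}
Let $A$ be the covariance of $Q$. The differential entropy of $\pi_Q$ is $0$, and the Gaussian has the largest entropy for a given covariance. Hence $(\det A)^{1/n}\ge1/(2\pi e)$.

Suppose first that $k=1$. Let $B$ be the matrix with columns $b_i$. By Hadamard's inequality, $|\det B|\le1$. For a uniformly random $\xi\in\{-1,1\}^n$, put $u_0=(B^{-1})^{\top}\xi$. Then $|\langle u_0,b_i\rangle|=1$ for all $i$. By the AM--GM inequality,
\[
\E\,u_0^\top Au_0=\tr\bigl(B^{-1}A(B^{-1})^\top\bigr)\ge n\left(\frac{\det A}{(\det B)^2}\right)^{1/n}\ge\frac n{2\pi e}.
\]
Fix $\xi$ with $u_0^\top Au_0\ge n/(2\pi e)$, and take $u=u_0/\sqrt{u_0^\top Au_0}$.

For general $k$, let $u_0$ be a standard Gaussian vector. The variable $u_0^\top Au_0$ has mean $\tr A\ge n/(2\pi e)$ and second moment at most $3(\tr A)^2$. By the Paley--Zygmund inequality, it is at least $n/(4\pi e)$ with probability at least $1/12$. By Gaussian concentration and a union bound, with probability at least $19/20$ the orthogonal projection of $u_0$ onto every $E_J$ with $|J|=k$ has norm at most
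\[
\sqrt k+\sqrt{2\log(20n^k)}\le C\sqrt{k\log n}.
\]
Some $u_0$ has both properties. Normalize it as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Put $h=\kappa\rho$ and
\[
S_1=\{x\in Q\setminus X:\langle u,x\rangle<-h/2\},\qquad S_2=-S_1.
\]
Suppose that $x\in S_1$, $x'\in Q$ and $x'-x\in\Sigma_k$. Since $x\notin X$, we have $\norm{x'-x}<\rho$. Hence $\langle u,x'\rangle<h/2$, and $x'\notin S_2$. This shows that $TS_1$ and $TS_2$ are $k$-separated.

The remaining set $S_3$ is contained in $X\cup\{|\langle u,x\rangle|\le h/2\}$. Under $\pi_Q$, the variable $\langle u,x\rangle$ is log-concave with variance $1$, so its density is at most $1$. Therefore $\vol(S_3)\le h+1/n$. We have $h\le C(\log n)/n$ for $k=1$, and $h\le C(k\log n)^{3/2}/n$ in general. In the stated range of $k$ we have $h+1/n\le1/2$. Thus $\vol(S_1)=\vol(S_2)\ge1/4$ and $\psi_k(TQ)\le4(h+1/n)$.
\end{proof}

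\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Theorem~\ref{thm:ball}. For the lower bounds, put the body in isotropic position, apply Theorem~\ref{thm:iso}, and use $\psi_k\ge\log(1+\psi_k)$.
\end{proof}

The second example uses sets of very small volume. Like the slanted cones of \cite{F26}, it points along a diagonal. Here the cone involves only $2k$ coordinates. The other coordinates push the mass away from its tip, which keeps the tip narrow in isotropic position.

\begin{theorem}\label{thm:wedge}
For $n\ge300$ and $1\le k\le n/4$, there is an isotropic convex body $K\subset\R^n$ with
\[
\log\bigl(1+\psi_k(K)\bigr)\le\frac{102\,k^{3/2}}n.
\]
For $k=1$, CHAR on this body has conductance at most $204/n^2$.
\end{theorem}
\begin{proof}
Let $m=2k$ and $\theta=(1,\dots,1)/\sqrt m\in\R^m$. Write the points of $\R^m\times\R^{n-m}$ as $(t\theta+z,y)$ with $z\perp\theta$. Define
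\[
K_0=\{(t\theta+z,y):\ 0\le t\le1,\ \norm z\le t,\ \norm y_\infty\le1+t\}.
\]
By symmetry, the covariance of $K_0$ is block diagonal, with scalar blocks $\sigma_t^2$, $\sigma_z^2I$ and $\sigma_y^2I$.

The density of $t$ on $[0,1]$ is proportional to $t^{m-1}(1+t)^{n-m}$. Its logarithmic derivative is at least $(n-m)/2\ge n/4$. So $1-t$ is stochastically dominated by an exponential variable of mean $4/n$, and $\sigma_t^2\le32/n^2$. The density is increasing, so $\E t^2\ge1/3$. Given $t$, the vector $z$ is uniform in an $(m-1)$-dimensional ball of radius $t$. Hence $\sigma_z^2=\E t^2/(m+1)\ge1/(9k)$.

Let $K$ be the image of $K_0$ under $(t,z,y)\mapsto(t/\sigma_t,z/\sigma_z,y/\sigma_y)$. It is isotropic up to a translation, which affects neither claim. From now on, $(t,z,y)$ refers to points of $K$. They satisfy
\[
\norm z\le\alpha t,\qquad\text{where }\alpha=\frac{\sigma_t}{\sigma_z}\le\frac{17\sqrt k}n\le\frac12.
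\]

Suppose that two points of $K$ differ in at most $k$ coordinates. Then $w=(t'-t)\theta+(z'-z)$ has at most $m/2$ nonzero entries, so $(t'-t)^2=\langle w,\theta\rangle^2\le\norm w^2/2$. This gives
\[
|t'-t|\le\norm{z'-z}\le\alpha(t+t').
\]
Consequently $t'\le\lambda t$, where $\lambda=(1+\alpha)/(1-\alpha)\le e^{3\alpha}$.

For $\delta>0$, the sets $S_1=K\cap\{t<\delta\}$ and $S_2=K\cap\{t\ge\lambda\delta\}$ are therefore $k$-separated. Let $V(\delta)=\vol(K\cap\{t<\delta\})$. By the formula for the density of $t$, the ratio $V(\delta)/\delta^m$ has a finite positive limit as $\delta\to0$. For small $\delta$ the set $S_1$ is the smaller one, so
\[
1+\psi_k(K)\le\lim_{\delta\to0}\frac{V(\lambda\delta)}{V(\delta)}=\lambda^{2k}\le e^{6\alpha k}\le\exp\bigl(102\,k^{3/2}/n\bigr).
\]

Now let $k=1$. A step of CHAR can leave $S_1$ only if it starts with $t\ge\delta/\lambda$ and selects one of the first two coordinates. The conductance is thus at most
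\[
\lim_{\delta\to0}\frac2n\Bigl(1-\frac{V(\delta/\lambda)}{V(\delta)}\Bigr)=\frac2n(1-\lambda^{-2})\le\frac{12\alpha}n\le\frac{204}{n^2}.\qedhere
\]
\end{proof}

Among isotropic bodies, the worst-case $\ell_0$-isoperimetric coefficient is therefore $\Theta(1/n)$, and the worst-case conductance of CHAR is $\Theta(1/n^2)$. Two questions remain. We do not know where $\Psi_1(n)$ lies between $1/n$ and $(\log n)/n$. We also do not know whether Theorem~\ref{thm:iso}(b) holds without the random rotation and without the factor $\sqrt{\log n}$. By Theorem~\ref{thm:wedge}, such a bound would be optimal for all $k\le n/4$.

\end{document}
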